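# THE PRICE OF AN INEXACT ORACLE IN SHERMAN'S AREA-CONVEXITY FRAMEWORK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherman's algorithm solves a self-dual bilinear saddle point problem to accuracy $\delta+O(\rho/T)$, using $T$ calls to a $\delta$-approximate minimization oracle for an area-convex regularizer of range $\rho$. We determine how far this can be improved when the dimension is unrestricted and the feasible set and regularizer are seen only through the oracle. Let $\kappa=\pi/(2\sqrt3)$. (1) An explicit Runge–Kutta discretization of the underlying Hamiltonian system reaches any accuracy $\epsilon>0$ with at most $12\lceil\rho/\epsilon\rceil e^{\kappa\delta/\epsilon}$ calls. (2) If $0<\delta\le\rho/2$, every algorithm, even a randomized one, needs more than $\frac{\rho}{71\epsilon}e^{\kappa\delta/\epsilon}-1$ calls. For fixed $\delta,\rho$ in this range, the optimal error is therefore $(\kappa+o(1))\delta/\log T$. Section 2 proves a Hilbert inequality for area-convex functions, Section 3 uses it to obtain (1), and Section 4 proves (2).

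## Contents

1. Introduction
2. Area convexity and Hilbert's inequality
3. A Runge–Kutta method with Hilbert weights
4. Lower bounds

## 1. Introduction

Sherman's algorithm [12] accesses its feasible set and regularizer through one subroutine, a $\delta$-approximate minimization oracle ($\delta$-AMO). Sun [13] interprets the algorithm as a two-stage Runge–Kutta method whose Hamiltonian is the symplectic conjugate of the regularizer. Each step raises the energy by at most $\delta$, which leaves a term $\delta$ in the error bound [13, Theorem 3.9]. A term of the same order appears in Sun's inexact dual extrapolation [13, Proposition 4.33]. Neither bound tends to zero with the number of steps.

We ask whether a better method can remove this term with the same oracle, and at what cost. In the normalization of [13], for $0<\delta\le\rho/2$ and $0<\epsilon\le\rho/142$, we show that the dimension-independent black-box complexity of the bilinear problem is

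$$\Theta\Big(\frac{\rho}{\epsilon}\exp\Big(\frac{\pi\delta}{2\sqrt3\,\epsilon}\Big)\Big),$$

with absolute implied constants. Thus Sherman's algorithm is optimal up to a constant factor when $\epsilon\ge2\delta$. Every smaller accuracy is attainable, at a cost that is exponential in $\delta/\epsilon$ but remains linear in $\rho$.

Several earlier results are close to this one. Jambulapati and Tian [8] allow inexact subproblem solutions in Sherman's method, with errors that are paid for by telescoping Bregman divergences. Our oracle may lose $\delta$ at every call. Ouyang and Xu [10] prove an $\Omega(1/\epsilon)$ bound for exact first-order methods on Euclidean bilinear problems. For games accessed through best-response oracles, Hazan and Koren [7] give lower bounds, and Assos et al. [1] give algorithms whose cost is exponential in a combinatorial dimension.

The closest technique is that of Fishelson and Mohri [4]. They use harmonic weights and the discrete Hilbert transform for calibration and approachability, obtaining horizons $\exp(O(\gamma/\epsilon))$, where $\gamma$ is a parameter of the whole geometry. Our weights are also essentially harmonic. Here, however, only the oracle error enters the exponent, and its coefficient is determined exactly.

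In Section 2, we fix the model and extend the three-point inequality that defines area convexity to any number of points. The proof applies Green's formula to a harmonic extension, in the tradition of subharmonic proofs of conjugate function inequalities such as [11].

In Section 3, we take the coefficients of this inequality as a Runge–Kutta tableau. A step with $M$ stages has length of order $\log M$, yet it raises the energy by at most $\delta/2$.

In Section 4, we prove the matching lower bound. The hard instance is the game in which the larger number wins, a known obstruction in learning and games [1, 6]. The logarithm associated with its triangular matrix goes back to [9]. We give this game a quadratic regularizer whose nonlocal part has range at most $\delta$, so that the oracle can ignore that part. For deterministic algorithms, the bound also holds when $\delta=0$, and when the oracle additionally reports membership, regularizer values and a subgradient of its choice.

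## 2. Area convexity and Hilbert's inequality

2.1. **The problem and the oracle.** Let $V$ be a finite-dimensional real vector space, let $J:V\to V^*$ be alternating, and write $\omega(x,y)=\langle y,Jx\rangle$. For a nonempty compact convex set $\mathcal C\subset V$, put

$$\operatorname{gap}(z)=\max_{u\in\mathcal C}\omega(z,u).\tag{2.1}$$

An *$\epsilon$-solution* is a point $z\in\mathcal C$ with $\operatorname{gap}(z)\le\epsilon$. This is the self-dual problem of [13, (3.3)]. We do not assume $0\in\mathcal C$. Throughout, $\rho>0$, $\delta\ge0$, logarithms are natural, and $\kappa=\pi/(2\sqrt3)=0.9068\ldots$.

**Definition 2.2.** A *$(\rho,\delta)$-instance* consists of such a set $\mathcal C$, a convex function $\phi:\mathcal C\to[-\rho,0]$, and a map $\Phi:V^*\to\mathcal C$, with two properties. First, $\phi$ is *area-convex*: for all $x,y,z\in\mathcal C$,

$$2|\omega(y-x,z-x)|\le\phi(x)+\phi(y)+\phi(z)-3\phi\Big(\frac{x+y+z}{3}\Big).\tag{2.3}$$

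Second, $\Phi$ is a *$\delta$-AMO*: for all $a\in V^*$ and $u\in\mathcal C$,

$$\langle a,u\rangle-\phi(u)\le\langle a,\Phi(a)\rangle-\phi(\Phi(a))+\delta.\tag{2.4}$$

These are the inputs of [13, Algorithm 1]. Convexity is no extra restriction, because (2.3) implies midpoint convexity and $\phi$ is bounded. Following [13], we write $\Phi^\omega(z)=\Phi(Jz)$ and take as Hamiltonian the symplectic conjugate

$$H(z)=\sup_{u\in\mathcal C}\{\omega(z,u)-\phi(u)\}.$$

An *algorithm* knows $V,J,\rho,\delta,\epsilon$. It makes adaptive calls to $\Phi$ and then returns a point of $V$. Its queries and output may be arbitrary measurable functions of the earlier answers and, if it is randomized, of a random seed. We count only oracle calls.

We need the local form of (2.3). Part (a) below is Sherman's Hessian condition (see [13, Lemma 3.27]). We include the calculation to fix the constant.

**Lemma 2.5.** *Let $\phi$ be defined on a convex set $D$, and write $Q_x(a)=d^2\phi(x)[a,a]$.*

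*(a) If $\phi$ is area-convex, and $C^2$ on the relative interior of $D$, then for $x$ in that interior and $a,b$ parallel to $D$,*

$$Q_x(a)+Q_x(b)\ge4\sqrt3\,|\omega(a,b)|.\tag{2.6}$$

*(b) A quadratic polynomial satisfying (2.6) is area-convex.*

*Proof.* Every triple with centroid $x$ can be written as $x+a$ and $x-\frac12a\pm\frac{\sqrt3}{2}b$. The left side of (2.3) then equals $3\sqrt3|\omega(a,b)|$. For quadratic $\phi$, the right side equals $\frac34(Q_x(a)+Q_x(b))$, which proves (b). For (a), replace $(a,b)$ by $(ta,tb)$, divide by $t^2$, and let $t\to0$. □

2.2. **A Hilbert inequality.** Fix an integer $M\ge2$, and divide $[0,\pi)$ into the intervals $I_i=[\pi(i-1)/M,\pi i/M)$. For $1\le j<i\le M$, define

$$a_{ij}=\frac{\sqrt3\,M}{\pi^2}\int_{I_i}\int_{I_j}\cot\frac{s-t}{2}\,dt\,ds.\tag{2.7}$$

These numbers are finite and positive. When $1\ll i-j\ll M$, they are close to $1/(\kappa(i-j))$.

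**Lemma 2.8.** $\displaystyle\sum_{j<i}a_{ij}\ge\frac M\kappa\Big(\log M-\frac12\Big)$, *where the sum is over all pairs.*

*Proof.* The function $1/y-\cot y$ increases on $(0,\pi/2]$. Hence $\cot(\theta/2)\ge2/\theta-2/\pi$ on $(0,\pi]$. Rescaling the intervals to unit length gives

$$\sum_{j<i}\int_{I_i}\int_{I_j}\frac{2\,dt\,ds}{s-t}=\frac{2\pi}{M}\sum_{i=1}^M\int_{i-1}^{i}\big(\log s-\log(s-i+1)\big)\,ds=2\pi\log M.$$

The rectangles $I_i\times I_j$ have total area at most $\pi^2/2$. So the integrals in (2.7) sum to at least $2\pi\log M-\pi$. □

**Theorem 2.9.** *Let $\phi$ be convex and area-convex on $\mathcal C$. For $x_1,\dots,x_M,u\in\mathcal C$ and $\bar x=\frac12u+\frac1{2M}\sum_ix_i$,*

$$\sum_{j<i}a_{ij}\,\omega(x_j-u,x_i-u)\le\sum_{i=1}^M\phi(x_i)+M\phi(u)-2M\phi(\bar x).\tag{2.10}$$

*Proof.* Regard $I_1,\dots,I_M$ and $I_0=[\pi,2\pi)$ as arcs of the unit circle, and put $x_0=u$. Let $\mu_i$ be the Poisson integral of the indicator of $I_i$. These functions are positive and harmonic in the open disc, and they sum to $1$. At the center, $\mu_0=1/2$ and $\mu_i=1/(2M)$ for $i\ge1$.

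The harmonic map $F=\sum_{i=0}^M\mu_ix_i$ takes values in the relative interior of $D=\operatorname{conv}\{x_0,\dots,x_M\}$. In polar coordinates,

$$F(r,\theta)=\bar x+\sum_{k\ge1}r^k(\alpha_k\cos k\theta+\beta_k\sin k\theta),$$

where

$$\alpha_k=\frac1\pi\sum_{j=1}^M(x_j-u)\int_{I_j}\cos kt\,dt,\qquad\beta_k=\frac1\pi\sum_{i=1}^M(x_i-u)\int_{I_i}\sin ks\,ds.$$

Fix $0<R<1$, and suppose first that $\phi$ is smooth near the image of the closed disc of radius $R$. Since $\Delta F=0$, Lemma 2.5(a) gives

$$\Delta(\phi\circ F)=Q_F(\partial_1F)+Q_F(\partial_2F)\ge4\sqrt3\,\omega(\partial_1F,\partial_2F)=\frac{4\sqrt3}{r}\,\omega(\partial_rF,\partial_\theta F).$$

By orthogonality, the average over $\theta$ of the last expression is $4\sqrt3\sum_kk^2r^{2k-2}\omega(\alpha_k,\beta_k)$. Green's formula for a smooth function $f$ reads

$$\frac1{2\pi}\int_0^{2\pi}f(R,\theta)\,d\theta-f(0)=\frac1{2\pi}\int_0^R\int_0^{2\pi}\Delta f\,\log\frac Rr\;r\,d\theta\,dr.$$

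Since $\int_0^Rr^{2k-1}\log(R/r)\,dr=R^{2k}/(4k^2)$, we obtain

$$\frac1{2\pi}\int_0^{2\pi}\phi(F(R,\theta))\,d\theta-\phi(\bar x)\ge\sqrt3\sum_{k\ge1}R^{2k}\omega(\alpha_k,\beta_k).\tag{2.11}$$

For general $\phi$, mollify within the affine hull of $D$. Averaging translates preserves (2.3). The image of the closed disc is a compact subset of the relative interior of $D$, where $\phi$ is continuous, so the mollifications converge uniformly on it. Thus (2.11) holds without smoothness.

Convexity gives $\phi\circ F\le\sum_i\mu_i\phi(x_i)$. By the mean value property, the left side of (2.11) is therefore at most

$$\frac1{2M}\sum_{i=1}^M\phi(x_i)+\frac12\phi(u)-\phi(\bar x).$$

On the right side, antisymmetry gives

$$\omega(\alpha_k,\beta_k)=\frac1{\pi^2}\sum_{1\le j<i\le M}\omega(x_j-u,x_i-u)\int_{I_i}\int_{I_j}\sin k(s-t)\,dt\,ds.$$

For $0<\theta<\pi$, the sum

$$\sum_{k\ge1}R^{2k}\sin k\theta=\frac{R^2\sin\theta}{1-2R^2\cos\theta+R^4}$$

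lies between $0$ and $\frac12\cot(\theta/2)$, and tends to the latter as $R\to1$. Passing to the limit by dominated convergence and multiplying by $2M$ proves (2.10). □

## 3. A Runge–Kutta method with Hilbert weights

3.1. **The algorithm.** Sun's Hamiltonian system is $\dot z=\Phi^\omega(z)$. We discretize it by the explicit Runge–Kutta method (see [5]) with coefficients (2.7) and

$$c_i=\sum_{j<i}a_{ij},\qquad b_i=\frac{c_i}{2M},\qquad h=\sum_{i=1}^Mb_i\ge\frac{\log M-1/2}{2\kappa}.\tag{3.1}$$

The step length $h$ is absorbed into the coefficients. Its lower bound is Lemma 2.8.

> **Algorithm 1** `Hilbert_Runge_Kutta`
>
> **Input:** the oracle of a $(\rho,\delta)$-instance, and integers $M\ge2$, $n\ge1$.
>
> 1. Set $z(0)=0$.
> 2. For $t=0,\dots,n-1$:
>    - for $i=1,\dots,M$, compute $x_i=\Phi^\omega\big(z(t)+\sum_{j<i}a_{ij}x_j\big)$;
>    - set $z(t+1)=z(t)+\sum_{i=1}^Mb_ix_i$.
> 3. Return $\hat z=z(n)/(nh)$.

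The algorithm makes $nM$ calls. Its output is a convex combination of oracle answers, so it lies in $\mathcal C$.

3.2. **Energy and convergence.**

**Theorem 3.2.** *On every $(\rho,\delta)$-instance, Algorithm 1 satisfies*

$$\operatorname{gap}(\hat z)\le\frac{\kappa\,(\delta+2\rho/n)}{\log M-1/2}.\tag{3.3}$$

*In particular, for every $\epsilon>0$, an $\epsilon$-solution can be found with at most $12\lceil\rho/\epsilon\rceil e^{\kappa\delta/\epsilon}$ calls.*

The theorem follows from an energy estimate that does not depend on $M$.

**Lemma 3.4.** *Every step of Algorithm 1 satisfies $H(z(t+1))\le H(z(t))+\delta/2$.*

*Proof of Theorem 3.2.* Since $-\rho\le\phi\le0$, we have $H(0)\le\rho$ and $\operatorname{gap}\le H$. Lemma 3.4 gives

$$nh\operatorname{gap}(\hat z)=\operatorname{gap}(z(n))\le\rho+n\delta/2,$$

and (3.1) yields (3.3).

Now take $n=\lceil\rho/\epsilon\rceil$ and $M=\lceil11e^{\kappa\delta/\epsilon}\rceil\le12e^{\kappa\delta/\epsilon}$. The numerator in (3.3) is at most $\kappa(\delta+2\epsilon)$. Since $\log11-\frac12>2\kappa$, the denominator is at least $\kappa(\delta+2\epsilon)/\epsilon$. □

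*Proof of Lemma 3.4.* Write $z=z(t)$ and $\phi_z(u)=\phi(u)-\omega(z,u)+H(z)$. Then $\phi_z\ge0$ on $\mathcal C$. It differs from $\phi$ by an affine function, so it is convex and area-convex.

Fix $u\in\mathcal C$. At stage $i$, inequality (2.4) says

$$0\le\sum_{j<i}a_{ij}\,\omega(x_j,x_i-u)+\phi_z(u)-\phi_z(x_i)+\delta.$$

Since $\omega(x_j,x_i-u)=\omega(x_j-u,x_i-u)-\omega(x_i,u)$, this is

$$c_i\,\omega(x_i,u)\le\sum_{j<i}a_{ij}\,\omega(x_j-u,x_i-u)+\phi_z(u)-\phi_z(x_i)+\delta.$$

Sum over $i$ and apply Theorem 2.9 to $\phi_z$. The terms $\phi_z(x_i)$ cancel, and $\phi_z(\bar x)\ge0$. Hence

$$\sum_ic_i\,\omega(x_i,u)\le2M\phi_z(u)+M\delta.$$

After division by $2M$, this reads $\omega(z+\sum_ib_ix_i,u)-\phi(u)\le H(z)+\delta/2$. Take the supremum over $u$. □

*Remark 3.5.* For fixed $M$, the bound (3.3) has Sherman's form, a multiple of $\delta$ plus $O(\rho/T)$. The multiple is less than $1$ for $M\ge5$ and tends to $0$ as $M$ grows.

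## 4. Lower bounds

In Sections 4.1–4.3, we fix $\epsilon>0$, $0\le\delta\le\rho/2$, and an integer $T\ge0$ such that

$$N:=T+1\le\frac{\rho}{71\epsilon}\,e^{\kappa\delta/\epsilon}.\tag{4.1}$$

We first construct a game in which an oracle call need only reveal one new strategy. We then hide the game from deterministic and from randomized algorithms.

4.1. **The larger number game.** Let

$$P=\{p\in\mathbb R^N:1\ge p_1\ge\dots\ge p_N\ge0\},\qquad P_t=\{p\in P:p_j=0\text{ for }j>t\}.$$

For $\sigma>0$, call linearly independent vectors $e_0,\dots,e_N\in V$ a *chain* if

$$\omega(e_{j-1},e_j)=\sigma\quad(1\le j\le N),\qquad\omega(e_j,e_k)=0\quad(|j-k|\ge2).$$

Put $x(p)=e_0+\sum_{j=1}^Np_je_j$. The set $x(P)$ is the simplex with vertices $w_j=e_0+\dots+e_j$, and $\omega(w_j,w_k)=\sigma$ whenever $j<k$. The weight of $w_N$ in $x(p)$ is $p_N$, so

$$\omega(x(p),w_N)=\sigma(1-p_N).\tag{4.2}$$

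Let $m=\lfloor e^{\kappa\delta/\epsilon}/4\rfloor$. Extend each $p\in\mathbb R^N$ by $p_j=1$ for $j\le0$ and $p_j=0$ for $j>N$. Define $\psi=\psi_1+\psi_2$, where

$$\psi_1(p)=\frac\sigma\kappa\sum_{k=1}^m\frac{4}{4k^2-1}\sum_{j\in\mathbb Z}(p_j-p_{j+k})^2,\qquad\psi_2(p)=\frac\sigma\kappa\cdot\frac8{2m+1}\sum_{j=1}^Np_j^2.$$

This is a nonnegative, strictly convex quadratic polynomial on $\mathbb R^N$. Let $q$ be its homogeneous part of degree two.

**Lemma 4.3.** *For every chain and all $a,b\in\mathbb R^N$,*

$$q(a)+q(b)\ge2\sqrt3\,\Big|\omega\Big(\sum_ja_je_j,\sum_jb_je_j\Big)\Big|.$$

*Consequently, the function $x(p)\mapsto\psi(p)$ is area-convex.*

*Proof.* Extend $a,b$ by zero to $\mathbb Z$, and put $W(\theta)=\sum_j(a_j+\mathrm ib_j)e^{-\mathrm ij\theta}$. Parseval's identity gives

$$\omega\Big(\sum_ja_je_j,\sum_jb_je_j\Big)=\sigma\sum_j(a_jb_{j+1}-b_ja_{j+1})=\frac\sigma{2\pi}\int_0^{2\pi}|W|^2\sin\theta\,d\theta.$$

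It also gives $q(a)+q(b)=\frac1{2\pi}\int_0^{2\pi}|W|^2s(\theta)\,d\theta$, where

$$s(\theta)=\frac\sigma\kappa\Big(\sum_{k=1}^m\frac{4|1-e^{\mathrm ik\theta}|^2}{4k^2-1}+\frac8{2m+1}\Big).$$

We have $|1-e^{\mathrm ik\theta}|^2\le4$ and $\sum_{k>m}16/(4k^2-1)=8/(2m+1)$. The Fourier series $|\sin(\theta/2)|=\frac4\pi\sum_{k\ge1}\frac{1-\cos k\theta}{4k^2-1}$ therefore gives

$$s(\theta)\ge\frac\sigma\kappa\sum_{k\ge1}\frac{4|1-e^{\mathrm ik\theta}|^2}{4k^2-1}=4\sqrt3\,\sigma\Big|\sin\frac\theta2\Big|\ge2\sqrt3\,\sigma|\sin\theta|.$$

This proves the inequality. The Hessian form of $\psi$ is $2q$, so Lemma 2.5(b) applies. □

**Lemma 4.4.** *There is $\sigma>\epsilon$ such that $\max_P\psi<\rho$ and $\delta_1:=\max_P\psi_1\le\delta$, with $\delta_1<\delta$ if $\delta>0$.*

*Proof.* First take $\sigma=\epsilon$. For $p\in P$, the differences $p_j-p_{j+k}$ lie in $[0,1]$, and their sum over $j$ is $k$. Hence

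$$\psi_1(p)\le\frac\epsilon\kappa\sum_{k=1}^m\frac{4k}{4k^2-1}.$$

If $m=0$, then $\psi_1=0$. This includes the case $\delta=0$. If $m\ge1$, use $\frac{4k}{4k^2-1}\le\frac1{k-1/2}\le\log\frac k{k-1}$ for $k\ge2$. The sum is then at most

$$\tfrac43+\log m<\log(4m)\le\kappa\delta/\epsilon,$$

so $\delta_1<\delta$.

Next, $2m+1>e^{\kappa\delta/\epsilon}/4$ and $71\kappa>64$. By (4.1),

$$\max_P\psi_2=\frac{8\epsilon N}{\kappa(2m+1)}\le\frac{32\rho}{71\kappa}<\frac\rho2.$$

Since $\delta\le\rho/2$, we get $\max_P\psi<\rho$. These conclusions persist when $\sigma$ is increased slightly. □

We fix this $\sigma$ from now on.

**Lemma 4.5.** *Let $0\le t\le N$, and let $\ell\in\mathbb R^N$ satisfy $\ell_j\le0$ for all $j>t$. The maximizer of $\langle\ell,p\rangle-\psi(p)$ over $P_t$ is unique and depends only on $\ell_1,\dots,\ell_t$. Its value is within $\delta_1$ of the maximum over $P$.*

*Proof.* The first assertion follows from strict convexity and the definition of $P_t$. Given $p\in P$, set its coordinates after $t$ to zero. The resulting point lies in $P_t$. The linear term does not decrease, $\psi_2$ does not increase, and $\psi_1$ increases by at most $\delta_1$. □

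4.2. **Deterministic algorithms.** The inexact dual extrapolation in [13] also uses derivatives of $\phi$, so we allow a stronger oracle here. An *extended call* at $z$ returns $\Phi^\omega(z)$ and reports whether $z\in\mathcal C$. If so, it also returns $\phi(z)$ and a symplectic subgradient of its choice, that is, a vector $y$ with

$$\phi(u)\ge\phi(z)+\omega(y,u-z)\quad\text{for all }u\in\mathcal C.$$

**Theorem 4.6.** *Assume $0\le\delta\le\rho/2$ and (4.1). Let $\omega$ be nondegenerate and $\dim V\ge6N$. For every deterministic algorithm making at most $T$ extended calls, there is a $(\rho,\delta)$-instance with quadratic $\phi$, and a valid choice of subgradients, on which it does not return an $\epsilon$-solution.*

*Proof.* We use the classical resisting oracle argument (see, for example, [10]), with $\omega$-orthogonality in place of Euclidean orthogonality. The instance will be $\mathcal C=x(P)$ and $\phi(x(p))=\psi(p)-\rho$, for a chain chosen during the run. Lemmas 4.3 and 4.4 show that $\phi$ has the required properties. We may assume that the algorithm makes exactly $T$ distinct queries $z_1,\dots,z_T$. Denote its output by $z_N$.

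We maintain increasing subspaces $S_t$ with $\dim S_t\le3t$ and $e_t\notin S_t$. Start with $S_0=\{0\}$ and any $e_0\ne0$. On receiving $z_t$, put $S_t'=S_{t-1}+\operatorname{span}\{e_{t-1},z_t\}$, and choose $e_t$ with

$$e_t\notin S_t',\qquad\omega(e_{t-1},e_t)=\sigma,\qquad\omega(v,e_t)=0\quad(v\in S_{t-1}).$$

The equations are consistent because $e_{t-1}\notin S_{t-1}$ and $\omega$ is nondegenerate. Their solution set has dimension at least $6N-3t+2>\dim S_t'$, so the choice is possible.

We will have $S_t\supset S_t'$. Whatever later choices are made, it follows that:

- $e_0,\dots,e_N$ is a chain;
- $e_j$ is $\omega$-orthogonal to $S_t$ for every $j>t$;
- $e_t,\dots,e_N$ are linearly independent modulo $S_t'$.

By the last property, $z_t\in\mathcal C$ exactly when $z_t\in x(P_{t-1})$. So membership and the value of $\phi$ are already determined at step $t$.

As the value of $\Phi^\omega(z_t)$, return $x(p^*)$, where $p^*$ maximizes $\sum_{j\le t}\omega(z_t,e_j)p_j-\psi(p)$ over $P_t$. Since $\omega(z_t,e_j)=0$ for $j>t$, Lemma 4.5 shows that this answer is valid. If $z_t\notin\mathcal C$, set $S_t=S_t'$.

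If $z_t=x(p)$ with $p\in P_{t-1}$, let $g=\nabla\psi(p)$ and $G=\sum_{j\ge t}|g_j|$. Every $p'\in P$ has $0\le p_j'\le p_t'$ for $j\ge t$. Convexity therefore gives

$$\psi(p')-\psi(p)\ge\sum_{j<t}g_j(p_j'-p_j)-G\,(p_t'-p_t).$$

Choose $y_t\notin S_t'+\mathbb Re_t$ with $\omega(y_t,e_j)=g_j$ for $1\le j<t$ and $\omega(y_t,e_t)=-G$. This is possible because these $t$ independent equations have a solution set of dimension at least $6N-t>3t$. Set $S_t=S_t'+\mathbb Ry_t$, which does not contain $e_t$. All later $e_j$ are $\omega$-orthogonal to $y_t$, so $y_t$ is a valid subgradient.

At points that were never queried, define the oracle in any valid way. If the output $z_N$ lies in $\mathcal C$, it lies in $x(P_{N-1})$. Then (4.2) gives $\operatorname{gap}(z_N)\ge\sigma>\epsilon$. □

4.3. **Randomized algorithms.** A random query need not be exactly orthogonal to the hidden vectors, and the algorithm can magnify it at will. We handle this by thickening the simplex with small balls whose radii favor the early strategies. The balls play a role similar to the wall function of [2]. Hiding a chain in a random frame is a standard device [14].

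**Theorem 4.7.** *Assume $0<\delta\le\rho/2$ and (4.1), and let $\alpha>0$. For all sufficiently large $d$, the following holds on $\mathbb R^{2d}$ with its standard symplectic form. For every randomized algorithm making at most $T$ calls to $\Phi$, there is a $(\rho,\delta)$-instance with quadratic $\phi$ on which it returns an $\epsilon$-solution with probability at most $\alpha$.*

*Proof.* Identify $V$ and $V^*$ with $\mathbb C^d$, using the real inner product, and let $J$ be multiplication by $\mathrm i$. Every query has the form $Jz$, so it suffices to specify $\Phi^\omega$. Let $u_0,\dots,u_N$ be the first $N+1$ columns of a Haar-random unitary matrix, and put

$$e_0=\sqrt\sigma\,u_0,\qquad e_j=\sqrt\sigma\,(u_j+Ju_{j-1})\quad(1\le j\le N).$$

These vectors are pairwise orthogonal and form a chain. The constants $\xi,\eta,\Lambda,\tau$ below are chosen in that order, independently of $d$ and of the frame.

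*The regularizer.* By Lemma 4.4, choose $\xi>0$ with $\delta_1+2\xi\le\delta$ and $\max_P\psi+\xi\le\rho$. Choose $\eta>0$ with $\eta\max_P\psi\le\xi/2$. Each $v\in V$ is uniquely $x(p)+y$ with $p\in\mathbb R^N$ and $y\perp e_1,\dots,e_N$. Define

$$f(v)=(1+\eta)\psi(p)+\Lambda|y|^2.$$

For $A=\sum a_je_j$, $B=\sum b_je_j$ and $y,y'\perp e_1,\dots,e_N$, we have

$$|\omega(A+y,B+y')|\le|\omega(A,B)|+|A||y'|+|B||y|+|y||y'|.$$

Also $q(a)\ge4|A|^2/(\kappa(2m+1))$, and likewise for $b$. By Young's inequality, for large enough $\Lambda$,

$$2\sqrt3\,\big(|A||y'|+|B||y|+|y||y'|\big)\le\eta\big(q(a)+q(b)\big)+\Lambda\big(|y|^2+|y'|^2\big).$$

Lemmas 4.3 and 2.5(b) now show that $f$ is area-convex on all of $V$.

*The feasible set.* Let $r(p)=\tau\sum_{j=1}^N(1-p_j)$ and

$$\mathcal C=\{x(p)+y:\ p\in P,\ y\in V,\ |y|\le r(p)\}.$$

This set is compact and convex, and its points have norm at most $R=(N+1)\sqrt{2\sigma}+\tau N$. Put $\beta=\tau/(2\sqrt\sigma)$. Choose $\tau>0$ so small that

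$$|f(x(p)+y)-\psi(p)|\le\xi\qquad(p\in P,\ |y|\le\tau N),\tag{4.8}$$

$$\sigma-\sqrt\sigma\,(\beta R+\tau N)-\tau NR>\epsilon.\tag{4.9}$$

Then $\phi=f-\rho$ maps $\mathcal C$ into $[-\rho,0]$.

*The oracle.* For $z\in V$ and $1\le j\le N$, put $\ell_j(z)=\omega(z,e_j)-\tau|z|$. For each $p\in P$,

$$\max_{|y|\le r(p)}\omega(z,x(p)+y)=\omega(z,e_0)+\tau N|z|+\langle\ell(z),p\rangle.$$

The maximum is attained at $y=r(p)Jz/|z|$, which we interpret as $0$ when $z=0$. Let $t(z)$ be the largest $j$ with $\ell_j(z)>0$, or $0$ if there is none. Let $p(z)$ maximize $\langle\ell(z),p\rangle-\psi(p)$ over $P_{t(z)}$, and set

$$\Phi^\omega(z)=x(p(z))+r(p(z))\frac{Jz}{|z|}.$$

By Lemma 4.5 and (4.8), this oracle has error at most $\delta_1+2\xi\le\delta$. Every frame therefore gives a $(\rho,\delta)$-instance.

*The run.* Define $\Phi_s^\omega$ in the same way, but consider only indices $j\le s$ in the definition of $t(z)$. This map depends only on $u_0,\dots,u_s$. We may assume that the algorithm makes exactly $T$ calls. Simulate it, answering its $s$-th query $z_s$ by $\Phi_s^\omega(z_s)$, and denote the output by $z_N$.

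Each $z_s$ is determined by the seed and $u_0,\dots,u_{s-1}$. Conditionally on these, each $u_j$ with $j\ge s$ is uniform on the unit sphere of a real subspace of dimension $2(d-s)$. Thus $\langle z_s,u_j\rangle$ and $\langle Jz_s,u_j\rangle$ have conditional second moments at most $|z_s|^2/(2(d-N))$. By Markov's inequality and a union bound, the event

$$|\langle z_s,u_j\rangle|\le\beta|z_s|,\quad|\langle Jz_s,u_j\rangle|\le\beta|z_s|\qquad(1\le s\le j\le N)\tag{4.10}$$

fails with probability at most $N^2/((d-N)\beta^2)$. This is at most $\alpha$ for large $d$.

On the event (4.10), for $j>s$,

$$\omega(z_s,e_j)=\sqrt\sigma\big(\langle Jz_s,u_j\rangle+\langle z_s,u_{j-1}\rangle\big)\le\tau|z_s|.$$

Hence $t(z_s)\le s$ and $\Phi_s^\omega(z_s)=\Phi^\omega(z_s)$. By induction, the simulated run coincides with the true run.

Suppose, still on this event, that $z_N\in\mathcal C$. Write $z_N=x(p)+y$ with $p\in P$ and $|y|\le\tau N$. Taking the inner product with $u_N$ gives $\sqrt\sigma\,p_N\le\beta R+\tau N$. Since $w_N\in\mathcal C$, (4.2) and (4.9) yield

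$$\operatorname{gap}(z_N)\ge\omega(z_N,w_N)\ge\sigma(1-p_N)-\tau NR>\epsilon.$$

The success probability, averaged over the frame, is therefore at most $\alpha$. The same bound holds for some fixed frame. □

4.4. **Consequences.** Let $\epsilon^*(T)$ be the infimum of the accuracies that can be guaranteed with $T$ calls on all $(\rho,\delta)$-instances in every dimension. The next statement holds both for deterministic guarantees and for guarantees with any fixed positive success probability.

**Corollary 4.11.** *For fixed $0<\delta\le\rho/2$,*

$$\lim_{T\to\infty}\epsilon^*(T)\log T=\frac{\pi\delta}{2\sqrt3}.$$

*Proof.* For $\epsilon=c\delta/\log T$, we have $(\rho/\epsilon)e^{\kappa\delta/\epsilon}=\frac{\rho}{c\delta}T^{\kappa/c}\log T$. If $c>\kappa$, this is $o(T)$ and Theorem 3.2 applies. If $0<c<\kappa$, then (4.1) holds for large $T$ and Theorem 4.7 applies. □

*Remark 4.12.* Theorem 4.7 extends to games on product sets, with half as many calls. Take its instance for the parameters $(\rho/2,\delta/2,\epsilon/2)$, and consider $\min_{x\in\mathcal C}\max_{y\in\mathcal C}\omega(x,y)$. The associated alternating form sends $((x,y),(x',y'))$ to $\omega(x,y')+\omega(y,x')$. Applying (2.6) to each term and using Lemma 2.5(b) shows that $\phi(x)+\phi(y)$ is area-convex, with values in $[-\rho,0]$. The map $(x,y)\mapsto(\Phi^\omega(y),\Phi^\omega(x))$ implements a $\delta$-AMO with two original calls. Finally, the duality gap of $(x,y)$ is $\operatorname{gap}(x)+\operatorname{gap}(y)$. If it is at most $\epsilon$, then $(x+y)/2$ is an $\epsilon/2$-solution of the original instance.

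*Remark 4.13.* The lower bounds concern oracle access in a dimension that grows with $T$. They do not exclude faster methods that use explicitly known geometry, as in [3, 8]. The upper bound uses bilinearity, and we do not know whether it extends to the nonlinear operators allowed in [13, Proposition 4.33].

## References

[1] Assos, A., Attias, I., Dagan, Y., Daskalakis, C., & Fishelson, M. (2023). Online learning and solving infinite games with an ERM oracle. arXiv:2307.01689.

[2] Bubeck, S., Jiang, Q., Lee, Y. T., Li, Y., & Sidford, A. (2019). Complexity of highly parallel non-smooth convex optimization. Advances in Neural Information Processing Systems, 32.

[3] Cox, B., Juditsky, A., & Nemirovski, A. (2015). Decomposition techniques for bilinear saddle point problems and variational inequalities with affine monotone operators on domains given by linear minimization oracles. arXiv:1506.02444.

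[4] Fishelson, M., & Mohri, M. (2026). High-dimensional online calibration from harmonic weights. arXiv:2610.07740.

[5] Hairer, E., Lubich, C., & Wanner, G. (2006). Geometric numerical integration (2nd ed.). Springer.

[6] Hanneke, S., Livni, R., & Moran, S. (2021). Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. Conference on Learning Theory.

[7] Hazan, E., & Koren, T. (2016). The computational power of optimization in online learning. Proceedings of the 48th ACM Symposium on Theory of Computing.

[8] Jambulapati, A., & Tian, K. (2023). Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627.

[9] Kwapień, S., & Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. Studia Mathematica, 34.

[10] Ouyang, Y., & Xu, Y. (2018). Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. arXiv:1808.02901.

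[11] Pichorides, S. K. (1972). On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov. Studia Mathematica, 44, 165–179.

[12] Sherman, J. (2017). Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. Proceedings of the 49th ACM Symposium on Theory of Computing.

[13] Sun, J. (n.d.). A Hamiltonian perspective on Sherman's area-convexity algorithm. Mathematics REU paper.

[14] Woodworth, B., & Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. Advances in Neural Information Processing Systems, 29.
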